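# The Exact Cost of Privacy in Regularized Regression: Decoupling Is Optimal Only for Ridge

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest risk of a private estimator in high-dimensional linear regression when the coefficients are drawn independently from an arbitrary prior with finite variance. We work under Gaussian or concentrated differential privacy, with $1\ll p\ll n$ and a prior at the scale of the estimation error. The optimal risk converges to the value of a single-coordinate rate–distortion problem whose rate is a Fisher information. The lower bound covers all mechanisms. It is approached in polynomial time by finitely many rounds of Gaussian output perturbation, using a stabilization step that reduces the global sensitivity of a nonlinear statistic to its average influence.

The formula settles when it is optimal to regularize, add noise once, and post-process. With sampling noise present, this is optimal if and only if the prior is Gaussian. For a sparse prior with a fraction $\rho$ of nonzero coefficients, conventionally calibrated noise can lose a factor $1/\rho$. The optimum is attainable without knowing the prior, and the formula extends to mean estimation with $p/n\to\gamma$ and a fixed privacy level.

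## 1. Introduction

A penalty in a private estimator both encodes prior information and limits the effect of a record. Wang & Banerjee (2026) give these two jobs to two parameters of a ridge estimator, optimize both, and suggest that the idea extends to the LASSO. Their work raises two questions. What is the best risk that *any* private mechanism can achieve with given prior information? And is anything lost by treating regularization and noise as separate steps? We answer both, with exact constants.

**Privacy and sensitivity.** Two datasets are neighbors if one record is replaced. A mechanism $\mathcal M$ is $\mu$-GDP if its outputs on neighbors are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ (Dong et al., 2022). Adding $\mathcal N(0,\Delta^2\mu^{-2}I)$ to a statistic of global sensitivity $\Delta$ is $\mu$-GDP, so the usual $(\varepsilon,\delta)$ calibration corresponds to $\mu=\varepsilon/\sqrt{2\log(1.25/\delta)}$. An adaptive composition of $\mu_k$-GDP steps is $(\sum_k\mu_k^2)^{1/2}$-GDP.

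Every $\mu$-GDP mechanism is $\mu^2/2$-zCDP, meaning that its Rényi divergence of each order $\lambda>1$ between neighbors is at most $\lambda\mu^2/2$ (Bun & Steinke, 2016). Our algorithms satisfy GDP. Our lower bounds assume only zCDP.

**Regularization and the prior.** We whiten the design by its known covariance and observe $n$ independent records
$$y_i=x_i^\top\theta+\xi_i,\qquad x_i\sim\mathcal N(0,I_p),\quad \xi_i\sim\mathcal N(0,1).$$
Here $\theta=\tau\beta$, and $\beta_1,\dots,\beta_p$ are i.i.d. from a law $\pi$ with finite variance. We let $p\to\infty$ with $n\le p^{O(1)}$ and
$$p\tau^2\to0,\qquad \frac1{n\tau^2}\to v\in[0,\infty),\qquad \frac{n^2\tau^2\mu^2}{4p}\to\kappa\in(0,\infty).\tag{1}$$
Thus $v$ measures sampling noise and $\kappa$ measures the privacy budget per coordinate.

To interpret (1), recall that the private minimax risk has order $p/n+p^2/(n\mu)^2$. Up to passing to subsequences, (1) says that this risk vanishes, that its privacy term is not negligible, and that the prior has the same scale as the error. It implies $p/n\to0$ and $\mu\to0$.

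**Risk metric.** We study
$$\mathrm{OPT}_n=\inf_{\mathcal M}\frac{\mathbb E\|\mathcal M(Z)-\theta\|^2}{p\tau^2},$$
where the infimum is over all private mechanisms. Before whitening, the numerator is the excess prediction error. Privacy must hold on every dataset.

**Our contributions.**

- We prove that $\mathrm{OPT}_n$ converges to a single-coordinate quantity $D_\pi(\kappa,v)$ for every prior (Theorem 3.1). Under a fourth-moment bound, one mechanism attains this value without knowing the prior (Theorem 3.4).
- For a Gaussian prior the two roles of regularization separate completely. The optimal ridge penalty is the non-private one, and a second parameter depends only on $n\mu^2/p$ (Theorem 4.1).
- For every other prior and every $v>0$, one round of output perturbation is strictly suboptimal, whichever separable convex penalty and coordinatewise denoiser are used (Theorem 4.2). For sparse priors we quantify the loss from conventional calibration (Theorem 4.3).
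- For mean estimation, the formula and the dichotomy hold with $p/n\to\gamma$ and $\mu$ fixed (Theorem 5.1).

### 1.1. Related Work

Cai et al. (2021) established minimax lower bounds for private regression, and Bombari et al. (2025) proved matching rates under zCDP up to constant factors. Dwork et al. (2024) computed the exact risks of particular algorithms. Wang (2018) and Wang & Banerjee (2026) adapt the ridge level to the smallest eigenvalue of the design. Chen et al. (2026) study Gaussian priors and show when a private estimator can match the non-private Bayes risk. These works do not identify the optimum over all mechanisms for a general prior.

Balle & Wang (2018) and Kim et al. (2026) improve the Gaussian mechanism by denoising its output. Our results show that such denoising leaves a gap for non-Gaussian priors. Optimality among additive mechanisms is studied by Dong et al. (2021), Alghamdi et al. (2023) and Wei et al. (2026), and Fisher information governs the first two analyses. Average Fisher information also appears as an attention cost in economics (Hébert & Woodford, 2021). Our single-coordinate problem with $v=0$ has that form.

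The proofs use several earlier ideas. The lower bound refines fingerprinting (Bun et al., 2014; Cai et al., 2021) and its Fisher information form (Cai et al., 2024). We turn a channel into Gaussian steps by stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022). Stable outlier weights appear in Tsfadia et al. (2022) and Brown et al. (2023, 2024); the filter here is built to lose no constant factor. The clipped score in Theorem 4.1 is the bounded-influence solution of Hampel (1974). Chaudhuri & Hsu (2012) connect influence with privacy.

**Roadmap.** Section 2 gives a motivating example. Section 3 states the formula and constructs the estimator. Section 4 determines when decoupling is optimal. Section 5 treats the proportional regime. All proofs are in Appendix A.

## 2. An Appetizer: Sparse Coefficients without Sampling Noise

Throughout the paper, put
$$\iota=\frac1{n\tau},\qquad s=\kappa\,(\mathbb E|\xi|)^2.$$
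Under (1), we have $\iota\to0$, $n\iota^2\to v$ and $2\iota\sqrt{p\kappa}\sim\mu$.

The rest of this section is informal. Let $v=0$ and $\pi=(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$. The statistic
$$\hat\beta=\frac{\iota}{\mathbb E|\xi|}\sum_i x_i\operatorname{sign}(y_i)$$
recovers $\beta$ with vanishing average error. The only issue is how much of it can be revealed.

Suppose we release $g(\hat\beta_j)+N_j$ with standard Gaussian $N_j$. Adding a record moves the mean of this release by about
$$\frac{\iota}{\mathbb E|\xi|}\Big(\sum_jg'(\beta_j)^2x_j^2\Big)^{1/2}.$$
Calibrating to the worst record of norm $\sqrt p$ requires $\sup g'^2\le s$. Calibrating to a Gaussian record requires only $\mathbb Eg'(\beta)^2\le s$. If $g$ is flat at zero, as soft thresholding is, the second condition permits a squared slope $1/\rho$ times larger.

The second calibration is not private as it stands. A record with $x_j^2=1/\rho$ on the support of $\beta$, and zero elsewhere, has an ordinary norm but excessive influence. The support is secret, so the rule that excludes such a record must depend on the data. Changing one record can then change which other records are excluded. Section 3 shows how to control this effect at no asymptotic cost.

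Finally, $g'(\beta)^2$ is the Fisher information of $g(\beta)+N$. This suggests optimizing over all channels with a given average Fisher information.

## 3. Optimal Private Regression for a General Prior

### 3.1. The Limiting Risk

A *score* is a bounded function $\psi:\mathbb R\to\mathbb R^d$ with finitely many discontinuities, for any finite $d$. It defines
$$a=\mathbb E[\xi\psi(\xi)],\qquad\Gamma=\mathbb E[\psi(\xi)\psi(\xi)^\top],\qquad U=\beta a+G,$$
where $\beta\sim\pi$ and $G\sim\mathcal N(0,v\Gamma)$ are independent. The vector $U$ is the limit of one row of the statistic
$$U^{(n)}=\iota\sum_ix_i\psi(y_i)^\top\in\mathbb R^{p\times d}.$$

A *channel* $w(t\mid u)$ is a positive probability mass function on a finite set $A\subset\mathbb R$, continuously differentiable in $u\in\mathbb R^d$. Its average Fisher information, which we require to be finite, is
$$J=\mathbb E\sum_{t\in A}\frac{\nabla w(t\mid U)\nabla w(t\mid U)^\top}{w(t\mid U)}.$$
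Draw $T\sim w(\cdot\mid U)$. The pair $(\psi,w)$ has *risk* $\mathbb E(T-\beta)^2$ and *cost* $\sup_y\psi(y)^\top J\psi(y)$. Define
$$D_\pi(\kappa,v)=\inf_{\psi,w}\Big\{\mathbb E(T-\beta)^2:\ \sup_y\psi(y)^\top J\psi(y)\le\kappa\Big\}.\tag{2}$$

**Theorem 3.1.** *Under (1), for every prior with finite variance,*
$$\mathrm{OPT}_n\longrightarrow D_\pi(\kappa,v).$$
*The limit is the same for $\mu$-GDP and for $\mu^2/2$-zCDP mechanisms. For each $r>D_\pi(\kappa,v)$, Algorithm 2 with suitable fixed parameters runs in polynomial time and, for large $n$, is $\mu$-GDP with risk at most $r$.*

For $v=0$ the formula simplifies. The triangle inequality gives $(a^\top Ja)^{1/2}\le\mathbb E[|\xi|(\psi^\top J\psi)^{1/2}]\le\sqrt s$, and the score $\psi=\operatorname{sign}$ loses nothing in this bound. Hence
$$D_\pi(\kappa,0)=\inf\Big\{\mathbb E(T-\beta)^2:\ \int\sum_t\frac{(\partial_bw(t\mid b))^2}{w(t\mid b)}\,\pi(db)\le s\Big\},\qquad T\sim w(\cdot\mid\beta).\tag{3}$$

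### 3.2. The Stabilized Estimator

Unsubscripted norms are Euclidean or Frobenius, and $[t]_0^1$ denotes $t$ clipped to $[0,1]$.

We first prevent many records from pointing in a common direction. For $\|x\|_4^4\le4p$, the vector
$$\phi(x)=(x_1,\dots,x_p,\ x_1^2-1,\dots,x_p^2-1)/\sqrt{5p}$$
has norm at most one. Fix an integer $q$ with $n\le p^{q/4}$ along the sequence (1). For $0<\delta\le1/2$, define
$$\mathsf G_{il}=\langle\phi(x_i),\phi(x_l)\rangle^q,\qquad \omega_i=\big[2-\delta\,(\mathsf G\log(I+\mathsf G))_{ii}\big]_0^1.\tag{4}$$

**Lemma 3.2.** *On every dataset with all $\|x_i\|_4^4\le4p$, the following hold.*

1. *Adding a record changes the old weights by at most $\delta$ in $\ell_1$ norm.*
2. *For every unit vector $e$, at most $k_0$ records have both $\omega_i>0$ and $|\langle e,\phi(x_i)\rangle|\ge\delta$. Here $k_0$ depends only on $\delta$ and $q$.*
3. *If $\|\mathsf G\|_{\rm op}\le2$, all weights equal one.*

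Now consider a rowwise map $F(u)=(F_j(u_j))_{j\le p}$ on $\mathbb R^{p\times d}$. Assume that the maps $F_j:\mathbb R^d\to\mathbb R^A$ and their derivatives up to order three are bounded by $C_0$. Put
$$Q_j=(\nabla F_j)^\top\nabla F_j,\qquad \bar Q(u)=\frac1p\sum_jQ_j(u_j).$$
Fix a target matrix $Q\succeq0$ and a tolerance $\epsilon$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[4,\infty)$. Define
$$\zeta(u)=\chi\Big(\frac{\|\bar Q(u)-Q\|^2}{\epsilon^2}\Big),\qquad R(x;u)=\Big(\frac1p\sum_j(x_j^2-1)Q_j(u_j),\ \sum_jx_j\nabla_{u_j}\zeta(u)\Big).$$
The factor $\zeta$ switches the output off when the average influence is off target. The quantity $R$ measures how far one record's influence is from that average.

---

**Algorithm 1** Stabilized statistic $\mathrm{Stab}(Z;F,Q)$

1. Discard the records with $\|x_i\|_4^4>4p$.
2. Compute the weights (4) with $\delta=\epsilon^3$.
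3. Set $b=\iota\sum_i\omega_ix_i\psi(y_i)^\top$.
4. Set $\nu_i=[2-\|R(x_i;b)\|_\infty/\epsilon]_0^1$ and $u=\iota\sum_i\omega_i\nu_ix_i\psi(y_i)^\top$.
5. Return $\zeta(u)F(u)$.

---

Call a dataset *spread* if no record is discarded and $\|\mathsf G\|_{\rm op}\le2$.

**Proposition 3.3.** *Let $\epsilon$ be small enough, and then let $\iota$ be small enough. The following hold uniformly over $F$, $Q$ and $p$.*

*(a) Adding any record $(x,y)$ to any dataset changes $\mathrm{Stab}$ by at most*
$$\iota\sqrt p\,\Big(\sqrt{\psi(y)^\top Q\psi(y)}+C\sqrt\epsilon\Big).$$

*(b) If $Z$ is spread and $\|\bar Q(U^{(n)})-Q\|\le\epsilon/2$, then $\|\mathrm{Stab}(Z;F,Q)-F(U^{(n)})\|\le C_\epsilon\iota\sqrt p$.*

*The constant $C$ depends only on $\psi,|A|,C_0$. The constant $C_\epsilon$ may also depend on $\epsilon$ and $q$.*

**Estimator.** Call a channel *tame* if it is smooth and constant outside a compact set. For a tame channel and $Y\in\mathbb R^A$, let
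$$\mathsf F(Y,u)=\operatorname{softmax}\big(Y+\log w(\cdot\mid u)\big),\qquad \operatorname{dec}(Y)=\sum_{t\in A}t\,\operatorname{softmax}(Y)_t.$$
Given a step size $\eta$ and standard Gaussian vectors $N^k$, define the data-independent recursion
$$\bar Y^0=0,\quad \bar Y^{k+1}=\bar Y^k+\eta\,\mathsf F(\bar Y^k,U)+\sqrt\eta\,N^k,\quad Q^k=\mathbb E\big[(\nabla_u\mathsf F)^\top\nabla_u\mathsf F\,(\bar Y^k,U)\big].\tag{5}$$

---

**Algorithm 2** Iterated output perturbation

**Require:** a score $\psi$, a tame channel $w$, and parameters $\eta,K,\epsilon$.

1. Set $Y^0=0\in\mathbb R^{p\times A}$.
2. For $k=0,\dots,K-1$, let $F^k_j=\mathsf F(Y^k_j,\cdot)$. With a fresh standard Gaussian array $N^k$, release
$$Y^{k+1}=Y^k+\eta\,\mathrm{Stab}(Z;F^k,Q^k)+\sqrt\eta\,N^k.$$
3. Return $\tilde\theta_j=\tau\operatorname{dec}(Y_j^K)$.

---

### 3.3. The Estimator with an Unknown Prior

The upper bound also holds for deterministic coefficients, with their empirical distribution in the role of the prior. That distribution need not be known.

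**Theorem 3.4.** *Assume (1) and fix $L$. There is a single sequence of $\mu$-GDP mechanisms with the following property. For every deterministic sequence of vectors $\beta$ with $\|\beta\|_4^4\le Lp$ whose empirical laws converge weakly to some $\pi$,*
$$\limsup\frac{\mathbb E\|\tilde\theta-\theta\|^2}{p\tau^2}\le D_\pi(\kappa,v).$$
*Consequently, for each $L'$, the normalized minimax risk over $\|\beta\|_\infty\le L'$ converges to the supremum of $D_\pi(\kappa,v)$ over priors on $[-L',L']$.*

## 4. The Optimal Choices of Penalty and Mechanism

Let $\psi_c(y)=\max(-c,\min(y,c))$ and $P_c=\Pr(|\xi|\le c)$.

**Theorem 4.1.** *For $\pi=\mathcal N(0,1)$,*
$$D_\pi(\kappa,v)=\min_{\psi:\mathbb R\to\mathbb R}\Big\{\underbrace{(1-\mathbb E\xi\psi(\xi))^2}_{\text{bias}}+\underbrace{v\,\mathbb E\psi(\xi)^2}_{\text{sampling variance}}+\underbrace{\|\psi\|_\infty^2/\kappa}_{\text{privacy variance}}\Big\}.\tag{6}$$
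*For $v=0$ the value is $1/(1+s)$. For $v>0$ it is $v/(v+P_c)$, where $c>0$ solves $\mathbb E(|\xi|-c)_+=c/(v\kappa)$. In that case it is attained by*
$$\tilde\theta=\frac1{P_c+\alpha}\Big(\frac1n\sum_i\tilde x_i\psi_c(y_i)+\frac{2cR_x}{n\mu}N\Big),\qquad\alpha=v,\tag{7}$$
*where $N\sim\mathcal N(0,I_p)$ and $\tilde x_i$ is the projection of $x_i$ onto the ball of radius $R_x=\sqrt p+p^{1/4}$.*

Estimator (7) is a one-step ridge estimator for the Huber loss. Its penalty $\alpha=\lim1/(n\tau^2)$ is the non-private Bayes penalty. Its clipping level depends only on $v\kappa=\lim n\mu^2/(4p)$. The separation sought by Wang & Banerjee (2026) is therefore exact, with a clipping level in place of their eigenvalue floor.

To state the converse, define a *one-round scheme* by a scalar score $\psi$, a nondecreasing Lipschitz map $g$, and an arbitrary estimate of $\beta$ from
$$W=g(U)+N,\qquad N\sim\mathcal N(0,1).$$
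Multiples of the proximal map of any convex penalty are admissible choices of $g$. Thus ridge, LASSO and elastic-net shrinkage are included, as is noise addition followed by Bayes denoising. We charge the scheme only its average cost $\|\psi\|_\infty^2\mathbb Eg'(U)^2$. Let $D^{(1)}_\pi(\kappa,v)$ be the infimal risk at cost at most $\kappa$.

**Theorem 4.2.** *Let $v>0$ and $0<\operatorname{Var}(\beta)<\infty$. Then $D_\pi^{(1)}(\kappa,v)\ge D_\pi(\kappa,v)$, with equality if and only if $\pi$ is Gaussian.*

Conventional calibration charges the larger cost $\|\psi\|_\infty^2\|g'\|_\infty^2$. The resulting loss can be arbitrarily large.

**Theorem 4.3.** *Let $v=0$ and $\pi=(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$, with $\rho\in(0,1)$ fixed. As $s\to\infty$,*
$$D_\pi(\kappa,0)\sim\rho^2/s.$$
*Every one-round scheme with $\|\psi\|_\infty^2\|g'\|_\infty^2\le\kappa$ has risk at least $\rho/(1+s)$.*

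## 5. Generalisation to the Proportional Regime

For the quadratic ERM loss $\|\theta-z\|^2/2$, the argument works at a fixed privacy level and with $p$ proportional to $n$. In this section, neighbors differ by adding or removing a record.

**Theorem 5.1.** *Let $z_i\sim\mathcal N(\theta,I_p)$ with $\theta=\tau\beta$ as before. Suppose $p/n\to\gamma\in(0,\infty)$, $1/(n\tau^2)\to v\in(0,\infty)$, and $\mu>0$ is fixed. Under either $\mu$-GDP or $\mu^2/2$-zCDP,*
$$\mathrm{OPT}_n\to\inf\Big\{\mathbb E(T-\beta)^2:\ U=\beta+\mathcal N(0,v),\ \ T\sim w(\cdot\mid U),\ \ J\le\frac{\mu^2}{v\gamma}\Big\}.$$
*For nondegenerate $\pi$, one-round schemes reach this value if and only if $\pi$ is Gaussian. For $\pi=\mathcal N(0,1)$ the value is $\alpha/(1+\alpha)$ with $\alpha=v(1+\gamma/\mu^2)$.*

**Scope.** We do not determine the optimum for regression with $p/n\to\gamma>0$. Our lower bounds do not cover mechanisms that satisfy only a single $(\varepsilon,\delta)$ guarantee. The constant $k_0$ in Lemma 3.2 is very large, so the guarantees for Algorithm 2 are asymptotic, and we report no experiments.

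# A. Proof of main theorems

Write $\operatorname{mmse}(\lambda)$ for the Bayes risk of estimating $\beta\sim\pi$ from $\sqrt\lambda\beta+\mathcal N(0,1)$. For a prior with finite variance, this function is continuous on $[0,\infty)$ and smooth on $(0,\infty)$ (Guo et al., 2011). We abbreviate $D(\kappa)=D_\pi(\kappa,v)$.

## A.1. Preliminary lemmas

**Rounding.** Round an estimate to the nearest point of a grid of mesh $1/L$ in $[-L,L]$. Its root mean squared error increases by at most $1/L+\|(|\beta|-L)_+\|_{L^2}$, which tends to zero uniformly over estimates. Rounding preserves privacy. By Cauchy–Schwarz, it does not increase Fisher information.

**Lemma A.1.** *(a) For $0<\epsilon<1$, $D((1-\epsilon)\kappa)\le D(\kappa)+\epsilon\,\mathbb E\beta^2$. In particular, $D$ is locally Lipschitz on $(0,\infty)$.*

*(b) Let $w$ be a kernel into a finite set, possibly with zeros, whose $J$ is finite. Suppose either that $w$ is $C^1$, or that $w$ is weakly differentiable and $U$ has a positive continuous density. Then there are tame channels whose risk and cost exceed those of $w$ by arbitrarily little.*

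*Proof.* (a) Replace the output by zero with probability $\epsilon$. The new information matrix is at most $(1-\epsilon)J$, and the risk increases by at most $\epsilon\mathbb E\beta^2$.

(b) Put $w_1=(1-\epsilon)w+\epsilon/|A|$. This does not increase the cost and changes the risk by $O(\epsilon)$. Since $w\le1$ and $J$ is finite, $\nabla w_1$ is square integrable under the law of $U$.

Let $\chi_L(u)=\chi(\|u\|^2/L^2)$, and mollify $\chi_Lw_1+(1-\chi_L)/|A|$. The resulting channels are tame and bounded below by $\epsilon/|A|$. As the mollifier shrinks and then $L\to\infty$, they and their gradients converge to $w_1$ and $\nabla w_1$ in $L^2$ of the law of $U$. Hence their risks and information matrices converge. ∎

Thus the kernels in (b) may be used in (2). After rounding, so may the kernels with Gaussian output noise used below.

**Lemma A.2.** *Let $\beta$ be drawn from the prior, or be deterministic with $\|\beta\|^2=O(p)$. For a score $\psi$, put*
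$$V_j=\beta_ja+\iota\sum_ix_{ij}\psi(\xi_i).$$
*There are i.i.d. $G_j\sim\mathcal N(0,v\Gamma)$, independent of $\beta$, such that $\bar U_j=\beta_ja+G_j$ satisfies*
$$\mathbb E\|U^{(n)}-V\|^2+\mathbb E\|V-\bar U\|^2=o(p).$$

*Proof.* Fix $\theta$. Since $\mathbb E[x\mid y]=\theta y/(1+\|\theta\|^2)$, we have $\mathbb EU_j^{(n)}=\beta_ja_\theta$, where $a_\theta=\mathbb E[y\psi(y)]/(1+\|\theta\|^2)$. Independence of the records and Cauchy–Schwarz give
$$\mathbb E\|U_j^{(n)}-V_j\|^2\le\beta_j^2\|a_\theta-a\|^2+n\iota^2\big(3\,\mathbb E\|\psi(y)-\psi(\xi)\|^4\big)^{1/2}.$$
Both $\|a_\theta-a\|$ and the last expectation are bounded, and they vanish as $\|\theta\|\to0$. Since $p\tau^2\to0$, the first claim follows. For random $\beta$ we also use the uniform integrability of $\|\beta\|^2/p$.

Given the $\xi_i$, the vectors $V_j-\beta_ja$ are i.i.d. Gaussian with covariance $\Gamma_n=\iota^2\sum_i\psi(\xi_i)\psi(\xi_i)^\top$. This matrix is bounded and tends to $v\Gamma$ in probability. Write these vectors as $\Gamma_n^{1/2}N_j$ with standard Gaussian $N_j$, and set $G_j=(v\Gamma)^{1/2}N_j$. ∎

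## A.2. Proof of Lemma 3.2 and Proposition 3.3

*Proof of Lemma 3.2.* Let $\Phi_i=\phi(x_i)^{\otimes q}$ and $S=\sum_i\Phi_i\Phi_i^\top$. Then $\mathsf G$ is the Gram matrix of the $\Phi_i$, and
$$\ell_i:=(\mathsf G\log(I+\mathsf G))_{ii}=\Phi_i^\top\log(I+S)\Phi_i.$$

(1) Add a vector $\Phi_0$. The matrix $E=\log(I+S+\Phi_0\Phi_0^\top)-\log(I+S)$ is positive semidefinite because the logarithm is operator monotone. Hence no old $\ell_i$ decreases. Their total increase is
$$\operatorname{tr}(SE)\le\operatorname{tr}((I+S)E)\le\|\Phi_0\|^2\le1.$$
The middle step is Klein's inequality $\operatorname{tr}X(\log X'-\log X)\le\operatorname{tr}(X'-X)$ for positive definite $X,X'$. Each $\omega_i$ is $\delta$-Lipschitz in $\ell_i$, which proves the claim.

(2) Define $\Lambda$ by $\log(1+\Lambda)=8\delta^{-2q-1}$. Let $\Pi$ project onto the eigenspaces of $S$ with eigenvalues above $\Lambda$. If $\omega_i>0$, then $\ell_i<2/\delta$, so $\|\Pi\Phi_i\|\le\delta^q/2$. If also $|\langle e,\phi(x_i)\rangle|\ge\delta$, then $|\langle(I-\Pi)e^{\otimes q},\Phi_i\rangle|\ge\delta^q/2$. The squares of these inner products sum to at most $\Lambda$. Thus $k_0=4\Lambda\delta^{-2q}$ works.

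(3) Here $\ell_i\le\log3\le1/\delta$. ∎

*Proof of Proposition 3.3.* Put $\Xi_i=x_i\psi(y_i)^\top$. Retained records satisfy $\|x_i\|^2\le2p$, so $\|\Xi_i\|\le C\sqrt p$. Write $F^\circ=\zeta F$.

**Smoothness.** Wherever $\zeta$ or its gradient is nonzero, $\|\bar Q-Q\|\le2\epsilon$. Hence $\|\nabla_{u_j}\zeta\|\le C/(p\epsilon)$. Since $\|F\|\le C\sqrt p$, the map $F^\circ$ is $C/\epsilon$-Lipschitz.

Each of the $d^2+d$ entries of $R(x;u)$ has the form $\langle\phi(x),e(u)\rangle$. The nonzero coordinates of $e(u)$ are $\sqrt{5/p}$ times entries of $Q_j(u_j)$ or of $p\nabla_{u_j}\zeta(u)$. These are $C_\epsilon$-Lipschitz functions of $(u_j,\bar Q(u))$, and $\bar Q$ is $C/\sqrt p$-Lipschitz. Therefore
$$\|e(u)\|\le C/\epsilon,\qquad\|e(u)-e(u')\|\le C_\epsilon\|u-u'\|/\sqrt p.\tag{8}$$

**Few records are downweighted twice.** If $\nu_i<1$, then $|\langle\phi(x_i),e(b)\rangle|>\epsilon$ for one of these vectors. After normalizing $e(b)$, the inner product exceeds $\epsilon^2/C\ge\delta$. By Lemma 3.2(2), on every dataset at most $(d^2+d)k_0$ records have $\omega_i>0$ and $\nu_i<1$. In particular,
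$$\|u-b\|\le C_\epsilon\iota\sqrt p.\tag{9}$$
On a spread dataset, $b=U^{(n)}$. Under the hypothesis of (b), inequality (9) gives $\zeta(u)=1$ for small $\iota$. This proves (b).

**The old records.** For (a), add a record with index $0$ and use primes for the new dataset. We may assume it is not discarded. Lemma 3.2(1) gives $\|b'-b\|\le C\iota\sqrt p$. By (8), $|\nu_i'-\nu_i|\le C_\epsilon\iota$ for every old record. Also,
$$|\omega_i'\nu_i'-\omega_i\nu_i|\le|\omega_i'-\omega_i|+\omega_i|\nu_i'-\nu_i|.$$
Apply Lemma 3.2(2) to the old weights with the vectors $e(b)$ and $e(b')$. It shows that the last term is nonzero for at most $2(d^2+d)k_0$ records. Consequently,
$$u'=u+\iota\omega_0'\nu_0'\Xi_0+E,\qquad\|E\|\le C\iota\sqrt p\,(\epsilon^3+C_\epsilon\iota).$$
For small $\iota$, the term $E$ changes $F^\circ$ by at most $C\epsilon\iota\sqrt p$.

**The new record.** If $\nu_0'=0$, we are done. Otherwise $\|R(x_0;b')\|_\infty\le2\epsilon$. By (9), every point $\tilde u$ on the segment from $u$ to $u+\iota\omega_0'\nu_0'\Xi_0$ lies within $C_\epsilon\iota\sqrt p$ of $b'$. By (8), $\|R(x_0;\tilde u)\|_\infty\le3\epsilon$ for small $\iota$.

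Write $R=(R_1,R_2)$ and $\psi_0=\psi(y_0)$. The derivative of $F^\circ$ at $\tilde u$ in direction $\Xi_0$ is
$$\zeta\cdot(x_{0j}\nabla F_j\,\psi_0)_{j\le p}+\langle R_2,\psi_0\rangle F.$$
The first term has squared norm
$$\zeta^2p\,\psi_0^\top(\bar Q+R_1)\psi_0\le p\,(\psi_0^\top Q\psi_0+C\epsilon).$$
The second has norm at most $C\epsilon\sqrt p$. Integrating along the segment proves (a). ∎

## A.3. Proof of Theorem 3.1: upper bound

We prove a slightly stronger statement. Let $W_2$ denote the quadratic Wasserstein distance.

**Proposition A.3.** *For $r>D_\pi(\kappa,v)$, there are parameters for Algorithm 2, a constant $c>0$, and a $W_2$-neighborhood $O$ of $\pi$ with two properties. The algorithm is $(1-c)\mu$-GDP for large $n$. For deterministic coefficients whose empirical laws converge in $W_2$ to a point of $O$, its normalized loss converges in probability to a number below $r$.*

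*Proof.* By Lemma A.1, choose a score and a tame channel with risk below $r$ and cost below $\kappa$.

**Gaussian steps.** Draw $T\sim w(\cdot\mid U)$ and let $\mathsf e_T\in\mathbb R^A$ be the corresponding basis vector. Put $Y_t=t\,\mathsf e_T+B'_t$, where $B'$ is an independent Brownian motion. By Bayes' rule,
$$m_t:=\mathbb E[\mathsf e_T\mid\beta,U,Y_{\le t}]=\mathsf F(Y_t,U).$$
The innovation $B_t=Y_t-\int_0^tm_{t'}\,dt'$ is a Brownian motion independent of $(\beta,U)$. Thus $dY_t=\mathsf F(Y_t,U)\,dt+dB_t$.

Since $m_t$ is a martingale, Itô's formula gives $dm_t=\Sigma_t\,dB_t$, where $\Sigma_t=\operatorname{diag}(m_t)-m_tm_t^\top$ is the Jacobian of softmax. For every horizon $t_0$,
$$\mathbb E\Big[\int_0^{t_0}\Sigma_t^2\,dt\,\Big|\,U\Big]=\operatorname{Cov}(m_{t_0}\mid U)\preceq\operatorname{Cov}(\mathsf e_T\mid U)\preceq\operatorname{diag}w(\cdot\mid U).$$
Since $\nabla_u\mathsf F(Y_t,U)=\Sigma_t\nabla\log w(\cdot\mid U)$, it follows that
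$$\mathbb E\int_0^{t_0}(\nabla_u\mathsf F)^\top\nabla_u\mathsf F\,(Y_t,U)\,dt\preceq J.$$

As $t_0\to\infty$, $\operatorname{dec}(Y_{t_0})\to T$ almost surely. Recursion (5) is the Euler scheme for this equation. It converges in $L^2$ on bounded time intervals because the drift is bounded and Lipschitz. We can therefore fix $K$, $\eta$ and $\kappa'<\kappa$ such that
$$\mathbb E(\operatorname{dec}(\bar Y^K)-\beta)^2<r,\qquad\sup_y\ \eta\sum_{k<K}\psi(y)^\top Q^k\psi(y)\le\kappa'.\tag{10}$$

**Privacy.** The maps $\mathsf F(Y,\cdot)$ have derivatives bounded uniformly in $Y$. Hence Proposition 3.3 applies after every history. Fix neighbors whose differing records have responses $y$ and $y'$. Passing through the dataset with that record deleted, their stabilized statistics in round $k$ differ by at most
$$\Delta_k=\iota\sqrt p\,\Big(\sqrt{\psi(y)^\top Q^k\psi(y)}+\sqrt{\psi(y')^\top Q^k\psi(y')}+2C\sqrt\epsilon\Big).$$
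For this pair, round $k$ is $\sqrt\eta\Delta_k$-GDP. By composition, Minkowski's inequality and (10), the whole algorithm has GDP parameter at most
$$2\iota\sqrt p\,\big(\sqrt{\kappa'}+C\sqrt{\epsilon K\eta}\big).$$
Choose $\epsilon$ so that the bracket is below $\sqrt\kappa$. Since $2\iota\sqrt{p\kappa}\sim\mu$, the privacy claim follows.

**Accuracy.** The quantities $\|x_i\|_4^4/p-3$ and $\langle\phi(x_i),\phi(x_l)\rangle$, for $i\ne l$, are averages of $p$ centered i.i.d. variables with all moments finite. Their $k$th absolute moments are $O(p^{-k/2})$. Since $n\le p^{O(1)}$, a union bound shows that all of them are at most $p^{-1/3}$ in absolute value with probability tending to one. On that event, Gershgorin's theorem gives $\|\mathsf G\|_{\rm op}\le1+np^{-q/4}\le2$, so the dataset is spread.

Let $O$ be the set of priors $\pi'$ for which recursion (5) has risk below $r$ and $\|Q^k(\pi')-Q^k(\pi)\|<\epsilon/2$ for every $k<K$. This set is open in $W_2$. Suppose the empirical laws converge to $\pi'\in O$.

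Run (5) in each coordinate, with input $\bar U_j$ from Lemma A.2 and the algorithm's own noise. We show by induction that $\|Y^k-\bar Y^k\|=o_P(\sqrt p)$. Suppose this holds at step $k$. Lipschitz continuity and the law of large numbers show that $\bar Q(U^{(n)})$, computed for $F^k$, tends in probability to $Q^k(\pi')$. Proposition 3.3(b) then applies with probability tending to one. Together with Lemma A.2 and the Lipschitz continuity of $\mathsf F$, it gives the claim at step $k+1$.

The decoder is bounded and Lipschitz. Hence the normalized loss converges in probability to the risk of (5) under $\pi'$. ∎

The empirical laws of i.i.d. coefficients converge almost surely to $\pi$ in $W_2$. The normalized loss is at most $C+2\|\beta\|^2/p$, which is uniformly integrable. This proves the upper bound in Theorem 3.1. The running time is polynomial: the algorithm needs one $n\times n$ matrix logarithm and a fixed number of weighted sums.

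## A.4. Proof of Theorem 3.1: lower bound

Take any sequence of $\mu^2/2$-zCDP mechanisms. By rounding, we may assume that $T=\mathcal M(Z)/\tau$ takes values in $A^p$ for a fixed finite set $A$.

**Lemma A.4.** *Let $\mu\le1/8$. Condition on $\theta$ and on all records except $z=(x,x^\top\theta+\xi)$. For every $H:A^p\to\mathbb R^p$ and integrable $g$,*
$$\big|\mathbb E[g(\xi)\langle H(T),x\rangle]\big|\le\frac\mu2(1+C\mu)\,\mathbb E|g(\xi)|\,\big(\mathbb E\|H(T)\|^2\big)^{1/2}.$$

*Proof.* Let $P_z$ be the output mass function, and let $\bar P=\mathbb EP_z$. Privacy implies that all $P_z$ have the same support. Let $z^-$ be obtained by replacing $x$ with $-x$ while keeping $\xi$. By symmetry, the expectation equals
$$\frac12\,\mathbb E\Big[g(\xi)\sum_t\langle H(t),x\rangle\big(P_z(t)-P_{z^-}(t)\big)\Big].$$
By Cauchy–Schwarz, its absolute value is at most
$$\frac12\Big(\mathbb E|g|\cdot\mathbb E\|H(T)\|^2\Big)^{1/2}\Big(\mathbb E\Big[|g|\sum_t\frac{(P_z-P_{z^-})^2}{\bar P}\Big]\Big)^{1/2}.$$
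It suffices to bound the inner sum by $\mu^2(1+C\mu)$. By Jensen's inequality, it is enough to do this with an arbitrary $P_{z'}$ in place of $\bar P$. The sum is then
$$\mathbb E_{z^-}[(L-1)^2/L'],\qquad L=P_z/P_{z^-},\quad L'=P_{z'}/P_{z^-}.$$

Using zCDP in both directions gives $\mathbb E_{z^-}L^\lambda\le e^{\lambda(\lambda-1)\mu^2/2}$ for $\lambda\notin(0,1)$. The same holds for $L'$. Taking $\lambda=2$ gives $\mathbb E_{z^-}(L-1)^2\le e^{\mu^2}-1$. Taking $\lambda=\pm1/\mu$ gives $\mathbb E_{z^-}e^{|\log L|/\mu}\le2e$, and likewise for $L'$. Hence $L-1$ and $1/L'-1$ have $L^4$ norms at most $C\mu$. By Hölder's inequality, the sum is at most $e^{\mu^2}-1+C\mu^3$. ∎

**The case $v=0$.** For real $b$, define
$$w_n(t\mid b)=\frac1p\sum_j\Pr(T_j=t\mid\beta_j=b).$$
Let $S=\sum_i\xi_ix_i$. Differentiating the Gaussian likelihood shows that the $j$th summand is $C^1$, with derivative $\tau\,\mathbb E[1\{T_j=t\}S_j\mid\beta_j=b]$. Put $H=\mathbb E[S\mid T,\beta]$. Cauchy–Schwarz and Jensen's inequality give
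$$\int\sum_t\frac{(\partial_bw_n)^2}{w_n}\,d\pi\le\frac{\tau^2}p\sum_j\mathbb E\big(\mathbb E[S_j\mid T_j,\beta_j]\big)^2\le\frac{\tau^2}p\mathbb E\|H\|^2.$$
By Lemma A.4,
$$\mathbb E\|H\|^2=\sum_i\mathbb E[\xi_i\langle H,x_i\rangle]\le\frac{n\mu}2(1+o(1))\,\mathbb E|\xi|\,(\mathbb E\|H\|^2)^{1/2}.$$
Thus $w_n$ has average Fisher information at most $s+o(1)$. Its risk equals the normalized risk of the mechanism. Formula (3) and Lemma A.1 complete this case.

**The case $v>0$.** A private mechanism need not be differentiable in the data. We therefore obtain the Fisher bound in weak form, after taking a limit.

Partition $\mathbb R$ into intervals $B_1,\dots,B_d$ with probabilities $P_k=\Pr(\xi\in B_k)>0$. Take $\psi=(1_{B_k})_{k\le d}$, so that $\Gamma=\operatorname{diag}(P_k)$ and the cost of a channel is $\max_kJ_{kk}$.

Let $\mathsf j$ be a uniformly random coordinate. Pass to a subsequence that attains the limit inferior of the risk and along which $(\beta_{\mathsf j},V_{\mathsf j},T_{\mathsf j})$ converges in law. Call the limit $(\beta,U,T)$. By Lemma A.2, $U=\beta a+G$ has the law specified in Section 3.1, and the same limit holds with $U^{(n)}$ in place of $V$. By Fatou's lemma, $\mathbb E(T-\beta)^2$ is at most the limiting risk.

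*Step 1: an integration-by-parts inequality.* Let $h(t,u)$ be smooth and compactly supported in $u$, and write $\|h\|^2=\mathbb Eh(T,U)^2$. Put
$$V_j^{(i)}=V_j-\iota x_{ij}\psi(\xi_i),\qquad H^{(i)}(t)=\big(h(t_j,V_j^{(i)})\big)_{j\le p}.$$
The map $H^{(i)}$ depends only on the coefficients and the other records. On the event $\xi_i\in B_k$, Taylor's formula gives
$$h(T_j,V_j)=h(T_j,V_j^{(i)})+\iota x_{ij}\partial_kh(T_j,V_j)+O(\iota^2x_{ij}^2).$$
Multiply by $\iota x_{ij}1_{B_k}(\xi_i)$, sum over $i$, average over $j$, and take expectations. The four resulting terms behave as follows.

- The left side tends to $\mathbb E[h(T,U)G_k]$, because $V_j-\beta_ja$ has bounded second moment.
- The remainder is $O(n\iota^3)=o(1)$.
- The derivative term tends to $vP_k\,\mathbb E\partial_kh(T,U)$, because $\iota^2\sum_ix_{ij}^21_{B_k}(\xi_i)\to vP_k$ in $L^1$.
- By Lemma A.4, the remaining term has absolute value at most
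$$\frac\iota p\cdot\frac{n\mu}2P_k\sqrt p\,(\|h\|+o(1))\longrightarrow vP_k\sqrt\kappa\,\|h\|.$$

Therefore
$$\Big|\mathbb E\Big[\partial_kh(T,U)-\frac{G_k}{vP_k}h(T,U)\Big]\Big|\le\sqrt\kappa\,\|h\|.\tag{11}$$

*Step 2: $U$ is nearly sufficient.* Reveal the data and all coefficients except $\beta_j$. What remains is a scalar Gaussian experiment with signal-to-noise ratio $\tau^2\sum_ix_{ij}^2\to1/v$. Hence every estimator of $\beta_j$ has risk at least $\operatorname{mmse}(1/v)-o(1)$. Apply this to bounded Lipschitz functions of $(T_j,U_j^{(n)})$ and pass to the limit. Such functions are dense in $L^2$, so
$$\mathbb E(\beta-\mathbb E[\beta\mid T,U])^2\ge\operatorname{mmse}(1/v).$$

Let $m(u)=\mathbb E[\beta\mid U=u]$ and
$$e^2=1-\sum_ka_k^2/P_k=\mathbb E\operatorname{Var}(\xi\mid\psi(\xi)).$$
The Bayes risk given $U$ alone is $\operatorname{mmse}((1-e^2)/v)$. For $e^2\le1/2$, orthogonality and the smoothness of $\operatorname{mmse}$ give
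$$\big\|\mathbb E[\beta\mid T,U]-m(U)\big\|_{L^2}\le Ce,\tag{12}$$
where $C$ depends only on $\pi$ and $v$.

*Step 3: the limiting channel.* The density $f$ of $U$ is positive and smooth, with
$$\partial_k\log f(U)=-\frac{G_k+a_k(\beta-m(U))}{vP_k}.$$
Let $w(t\mid u)=\Pr(T=t\mid U=u)$. By (11) and (12),
$$\Big|\sum_t\int w(t\mid u)\,\partial_k(hf)\,du\Big|=\big|\mathbb E[\partial_kh+h\,\partial_k\log f]\big|\le\Big(\sqrt\kappa+Ce\frac{|a_k|}{P_k}\Big)\|h\|.$$
By the Riesz representation theorem, this functional of $h$ equals $-\mathbb E[hs_k]$ for some $s_k(T,U)$ whose $L^2$ norm is at most the bracket. The products $hf$ range over all test functions. Hence $\partial_kw=ws_k$ weakly, and $J_{kk}=\mathbb Es_k^2$.

By Lemma A.1, the limiting risk is at least
$$D\Big(\big(\sqrt\kappa+Ce\max_k|a_k|/P_k\big)^2\Big).$$
Finally, take the two tails outside $[-L,L]$ and intervals of length at most $L^{-2}$ inside. Then $|a_k|/P_k\le L+1$ and $e^2\le L^{-4}+\mathbb E[\xi^21_{|\xi|>L}]$. Letting $L\to\infty$ proves the theorem. ∎

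## A.5. Proof of Theorem 3.4

The set $\mathcal P$ of laws with fourth moment at most $L$ is compact in $W_2$. On this set, weak convergence and $W_2$ convergence agree.

**Estimating the prior.** Discard records with $\|x_i\|_4^4>4p$ and take $\psi=\operatorname{sign}$. Release $U_j^{(n)}+N_j$ for $j$ in a uniformly random set $I$ of $\lceil\sqrt p\rceil$ coordinates. By Cauchy–Schwarz, the sensitivity is at most $2\iota(4p|I|)^{1/4}=o(\mu)$.

By Lemma A.2, the empirical law of the released values converges in probability to the law of $\beta\,\mathbb E|\xi|+\mathcal N(0,v+1)$. This law depends continuously and injectively on $\pi$. By compactness, a minimum-distance estimate $\hat\pi\in\mathcal P$ is consistent in $W_2$.

**Selecting the algorithm.** For each rational $r$, cover $\{\pi\in\mathcal P:D_\pi(\kappa,v)<r\}$ by countably many open balls. Choose them so that each ball, with its radius tripled, lies in a neighborhood supplied by Proposition A.3. List all these balls by their centers $\pi_l$, radii $\epsilon_l$ and risk bounds $r_l$.

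For fixed $N$, call $l\le N$ eligible if $W_2(\hat\pi,\pi_l)<2\epsilon_l$. Run the eligible algorithm with the smallest $r_l$, and return zero if there is none. By composition, this mechanism is $\mu$-GDP for large $n$.

Suppose the empirical laws converge to $\pi$ with $W_2(\pi,\pi_l)\le\epsilon_l$, where $l\le N$. With probability tending to one, $l$ is eligible and every eligible $l'$ satisfies $W_2(\pi,\pi_{l'})<3\epsilon_{l'}$. The losses of these finitely many algorithms are bounded and converge in probability. Hence the limiting risk is at most $r_l$. By compactness, this bound is uniform over coefficient vectors whose empirical law lies in the closed $l$th ball.

Now let $N$ grow slowly enough that privacy holds and that, for each $l\le N$, the risk on the $l$th ball is at most $r_l+1/N$. Every $\pi$ lies in listed balls with $r_l$ arbitrarily close to $D_\pi(\kappa,v)$. This proves the first claim.

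For the minimax claim, the upper bound follows by taking convergent subsequences of empirical laws. The lower bound follows from Theorem 3.1. ∎

## A.6. Proof of Theorem 4.1

**Lower bound.** Take a score and a tame channel of cost at most $\kappa$. Set
$$t(u)=\mathbb E[T\mid U=u],\qquad b=\mathbb E\nabla t(U),\qquad\varphi=\langle b,\psi\rangle.$$
Since $\nabla t(u)=\sum_{t'}(t'-t(u))\nabla w(t'\mid u)$, Cauchy–Schwarz gives
$$\|\varphi\|_\infty^2\le\kappa\,\mathbb E\operatorname{Var}(T\mid U).$$
By Gaussian integration by parts, the projection of $t(U)$ onto the linear functions of $(\beta,G)$ is $\langle b,U\rangle$. Therefore
$$\mathbb E(T-\beta)^2=\mathbb E\operatorname{Var}(T\mid U)+\mathbb E(t(U)-\beta)^2\ge\frac{\|\varphi\|_\infty^2}\kappa+(1-\mathbb E\xi\varphi)^2+v\,\mathbb E\varphi^2.$$
Lemma A.1 extends the resulting bound to $D$.

**Upper bound.** For a scalar score, $T=U+\|\psi\|_\infty N/\sqrt\kappa$ has cost $\kappa$ and the risk displayed in (6).

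**Minimization.** For $v=0$, use $\mathbb E\xi\psi\le\|\psi\|_\infty\mathbb E|\xi|$, with equality for positive multiples of the sign function. Optimizing the multiple gives $1/(1+s)$.

For $v>0$, put $\lambda=v/(v+P_c)$ and $\psi_*=\lambda\psi_c/v$. Since $\mathbb E\xi\psi_c=P_c$, we have $1-\mathbb E\xi\psi_*=\lambda$. Let $\mathcal R$ denote the objective in (6). Bounding each of its three squares by the tangent at $\psi_*$ gives
$$\mathcal R(\psi)\ge2\lambda-\mathcal R(\psi_*)+2\lambda\Big(\frac{c\|\psi\|_\infty}{v\kappa}-\mathbb E[(\xi-\psi_c(\xi))\psi(\xi)]\Big).$$
The bracket is nonnegative by the equation for $c$. At $\psi=\psi_*$ it vanishes and the inequality is an equality. Thus $\mathcal R(\psi_*)=\lambda$ and $\mathcal R(\psi)\ge\lambda$.

Finally, (7) is $\mu$-GDP because the average has sensitivity at most $2cR_x/n$. Gaussian norm concentration gives $\mathbb E\|\tilde x_i-x_i\|^2\le Ce^{-\sqrt p/2}$, so the projection has negligible effect. By Lemma A.2, the normalized risk tends to $\mathcal R(\psi_*)$. ∎

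## A.7. Proof of Theorem 4.2

The kernel $g(u)+N$ has Fisher information $g'(u)^2$. Rounding and Lemma A.1 give $D^{(1)}\ge D$. For Gaussian priors, equality follows from Theorem 4.1 after shifting and rescaling.

Conversely, suppose $D^{(1)}=D$. A linear scheme shows that $D<\operatorname{Var}(\beta)$.

**A limiting scheme.** Take a minimizing sequence $(\psi_l,g_l)$. We may normalize it so that $\mathbb E\xi\psi_l=1$ and $g_l(0)=0$. Then $U_l=\beta+\sqrt{v_l}N'$, where $v_l=v\mathbb E\psi_l^2\ge v$. Also $h_l=\|\psi_l\|_\infty\ge1$.

The $v_l$ are bounded, since otherwise the risks would approach $\operatorname{Var}(\beta)$ along a subsequence. Pass to a subsequence with $v_l\to v_*$ and $h_l\to h_*\in[1,\infty]$. The densities of $U_l$ converge locally uniformly to the positive density of $U=\beta+\sqrt{v_*}N'$. Hence the $g_l$ are bounded in $H^1_{\rm loc}$. A further subsequence converges weakly there, and locally uniformly, to a nondecreasing $g$ with
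$$\mathbb Eg'(U)^2\le\kappa/h_*^2.$$

Put $W=g(U)+N$. The laws of $(\beta,g_l(U_l)+N)$ converge in total variation to that of $(\beta,W)$. Applying the rounded estimates from the sequence to $W$ shows that $t(W):=\mathbb E[\beta\mid W]$ has risk at most $D$. In particular, $t$ is nonconstant and $h_*<\infty$.

The risk and cost of a fixed tame channel used with $\psi_l$ converge as $l\to\infty$. By Lemma A.1, it follows that
$$\text{every kernel on }U\text{ with }h_*^2J\le\kappa'\text{ has risk at least }D(\kappa').\tag{13}$$

**First variation.** Let $k,H$ be smooth and compactly supported, with $\mathbb EH(N)=\mathbb E[NH(N)]=0$. Given $U=u$, multiply the density of $N$ by $1+\epsilon k(u)H(N)$, and keep the estimate $t(W)$. The derivative in $u$ of the new log density of $W$ is
$$Ng'+\epsilon\,\frac{k'H-kg'H'}{1+\epsilon kH}.$$
Gaussian integration by parts gives $\mathbb E[NH'(N)]=\mathbb E[N^2H(N)]$. Expanding the square, the new average Fisher information is
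$$\mathbb Eg'(U)^2-\epsilon\,\mathbb E[k(U)g'(U)^2]\,\mathbb E[N^2H(N)]+O(\epsilon^2).$$
With $m(u)=\mathbb E[\beta\mid U=u]$, the risk changes by exactly $\epsilon$ times
$$\mathbb E\big[k(U)H(N)\,\big(t(g(U)+N)-m(U)\big)^2\big].\tag{14}$$
Both signs of $\epsilon$ are allowed, and $D$ is locally Lipschitz. By (13), expression (14) must vanish whenever $\mathbb E[kg'^2]\,\mathbb E[N^2H]=0$.

**The estimate is affine.** First take $\mathbb E[N^2H]=0$ and arbitrary $k$. For every $u$, the function $z\mapsto(t(g(u)+z)-m(u))^2$ is then orthogonal, under the Gaussian weight, to every test function orthogonal to $1,z,z^2$. It is therefore a polynomial of degree at most two. Hence so is $(t-m(u))^2$.

The function $m$ is nonconstant because $\pi$ is nondegenerate. Subtracting two of these polynomials shows that $t$ is a polynomial. Since $(t-m(u))^2$ has degree at most two, $t(y)=c_0+c_1y$ with $c_1\ne0$.

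**The shrinkage map is affine.** Now take $\mathbb E[N^2H]=1$. Expression (14) equals $c_1^2\,\mathbb Ek(U)$. Thus $\mathbb Ek(U)=0$ whenever $\mathbb E[k(U)g'(U)^2]=0$. This forces $g'^2$ to be a positive constant almost everywhere. Since $g$ is nondecreasing, it is affine.

So $W$ is a nonconstant affine function of $\beta$ plus independent Gaussian noise, and $\mathbb E[\beta\mid W]$ is affine. By Tweedie's formula, the log density of $W$ has an affine derivative. Hence $W$ is Gaussian. Dividing characteristic functions shows that $\beta$ is Gaussian. ∎

## A.8. Proof of Theorem 4.3

The van Trees inequality states that, under a standard Gaussian prior, an observation with average Fisher information $I$ gives risk at least $1/(1+I)$.

A channel admissible in (3) has average information at most $s/\rho$ under the Gaussian component of $\pi$. Hence
$$D\ge\frac{\rho}{1+s/\rho}=\frac{\rho^2}{\rho+s}.$$

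For the upper bound, choose smooth maps $g$ with $g'(0)=0$ and $0\le g'\le\sqrt{s/\rho}$ that converge uniformly to $b\mapsto b\sqrt{s/\rho}$. The kernels $g(\beta)+N$ have average information at most $s$. Passing to the limit with rounded estimates gives $D\le\operatorname{mmse}(s/\rho)$. For this prior, $\lambda\operatorname{mmse}(\lambda)\to\rho$ as $\lambda\to\infty$ (Wu & Verdú, 2011). Thus $D\sim\rho^2/s$.

Under conventional calibration, the information about $\beta$ is $a^2g'(a\beta)^2\le\kappa a^2/\|\psi\|_\infty^2\le s$ almost everywhere. Applying van Trees to the Gaussian component gives risk at least $\rho/(1+s)$. ∎

## A.9. Proof of Theorem 5.1

Write $z_i=\theta+x_i$ and $\kappa=\mu^2/(v\gamma)$. Then $\iota\to0$, $n\iota^2\to v$ and $\iota\sqrt{p\kappa}\to\mu$. We use the preceding proofs with $\psi\equiv1$ and $a=\Gamma=1$. The statistic $U^{(n)}=\iota\sum_iz_i$ now equals $V$ exactly, so Lemma A.2 is immediate.

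**Upper bound.** Apply Algorithms 1 and 2 with $z_i$ in place of $x_i$. Only one record is added or removed, so the factor two in the privacy calculation disappears.

It remains to check that the data are spread. We have $\|\theta\|=O(1)$ and $\max_i\|x_i\|_\infty=O_P(\sqrt{\log p})$. Therefore $\|z_i\|_4\le\|x_i\|_4+O(1)$ and
$$\max_i\|\phi(z_i)-\phi(x_i)\|=O_P\big(\sqrt{\log p/p}\big).$$
Combine this with the bounds for the $x_i$ in Section A.3. With probability tending to one, no record is discarded and all off-diagonal inner products are at most $p^{-1/4}$. The rest of that proof is unchanged.

**Lower bound.** Condition on $\theta$ and the other records. Comparing with the output when record $i$ is removed gives
$$I(x_i;T)\le\mathbb E\,\mathrm{KL}\big(\mathcal M(Z)\,\|\,\mathcal M(Z_{-i})\big)\le\mu^2/2.$$
Any law with mean $m$ has divergence at least $\|m\|^2/2$ from $\mathcal N(0,I_p)$. Hence $\mathbb E\|\mathbb E[x_i\mid T]\|^2\le\mu^2$, and
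$$|\mathbb E\langle H(T),x_i\rangle|\le\mu\,(\mathbb E\|H(T)\|^2)^{1/2}.$$
This replaces Lemma A.4 and holds for every $\mu$. Steps 1–3 of Section A.4 now apply with a single cell. In Step 2, both signal-to-noise ratios are $1/v$ in the limit, so (12) holds with $e=0$.

**One round.** For $\pi=\mathcal N(0,1)$, the argument of Section A.6 gives
$$\min_b\{(1-b)^2+b^2(v+1/\kappa)\}=\frac{\alpha}{1+\alpha},\qquad\alpha=v+1/\kappa,$$
and a linear one-round scheme attains this value. For other priors, Section A.7 applies with $v_l=v$ and $h_l=1$. ∎
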